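# High-Accuracy Workload Management in Geo-distributed Datacenters Is as Hard as Linear Programming, Even in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu, Feng and Li manage geo-distributed datacenters with a convex program that routes requests, allocates batch capacity, and prices cooling by temperature. Its constraints are those of a transportation problem and its latencies come from geography. One might therefore hope for much faster algorithms, and for a simple response to temperature. We give worst-case limits on both, even when latency is Euclidean distance in the plane.

Given a system of linear inequalities with $K$ nonzeros that is feasible in the unit cube, we place $O(K)$ users and datacenters so that the optimal solutions form an affine copy of its feasible set. This works for every increasing, differentiable, convex loss of average latency that is not affine, and for no affine loss. For the quadratic loss we obtain a nearly linear time reduction from bounded linear programming, at inverse polynomial accuracy. A subquadratic algorithm for planar instances would thus give one for sparse linear programs. A similar reduction applies to Marton's weak transport cost in the plane. Finally, warming one datacenter through a narrow range can make another nearly fill and nearly empty exponentially often. In all these results the number of datacenters grows with the input.

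## 1. INTRODUCTION

Cooling efficiency depends on the weather, so the cost of serving a request varies between datacenters. Xu, Feng and Li [13] exploit this by optimizing request routing and batch capacity together. They allow any increasing, differentiable, convex loss of a user's *average* latency, and use a quadratic loss in their experiments. Their ADMM algorithm updates one variable per user–datacenter pair in each iteration. It converges in tens of iterations on traces with 13 datacenters.

We ask how far this can be improved as the number of datacenters grows, in two respects.

First, geographic latencies have a short description. An instance with $S$ points in the plane has $O(S)$ parameters, while one ADMM iteration may touch $\Theta(S^2)$ variables. We show that the geometry nevertheless allows every polytope to occur as an optimal set, with linear overhead, whenever the loss is not affine (Sec. 4). For the quadratic loss, a high-accuracy algorithm with running time about $S^a$ would solve bounded linear programs with $K$ nonzeros in time about $K^a$ (Sec. 5). To our knowledge no exponent $a<2$ is known even for sparse linear systems, where Kelner's recent algorithm [8] takes nearly quadratic time.

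Second, one expects a warming datacenter to shed load onto the others. This is true if the loss is charged per request. With the quadratic loss of average latency it fails badly: among $O(d)$ datacenters, one can alternate $2^{d-1}$ times between almost no interactive load and almost full load while another warms (Sec. 6). This result is unconditional.

Encoding linear programs in special problems is an established idea. Itai [7] did so for two-commodity flow, and Ding, Kyng and Zhang [4] made that reduction nearly linear and stable. We follow their notion of hardness. De Loera and Onn [3] proved universality of three-way transportation polytopes. Průša and Werner [12] did so for local marginal polytopes, including planar ones at a higher cost. Blanchet et al. [2] derived a barrier for ordinary transport from bipartite matching. These reductions are free to choose a graph, a cost matrix or a table of margins. In our setting every user can reach every datacenter, and all latencies are fixed by two coordinates per point.

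The routing cost of [13] is also known in probability. It is the weak transport cost of Marton [9], extended to general metrics by Gozlan et al. [5]. Paty, Choné and Kramarz [11] give first-order algorithms for weak transport. We know of no earlier universality or hardness theorem for this cost in the plane.

## 2. BACKGROUND AND MOTIVATION

### 2.1 A Three-Datacenter Example

Take one user with unit demand and loss $\ell^2$, where $\ell$ is its average latency. Three large datacenters have latencies $1,2,3$ and unit prices $9,5,1$. Every routing costs $13-4\ell+\ell^2$, so the optimal routings are $(z,1-2z,z)$ for $0\le z\le 1/2$.

If the first datacenter becomes slightly cheaper, the third receives about half of the demand. If it becomes slightly dearer, the third receives none. A single decision variable thus changes three loads, whereas an arc of a network changes only two. We will use the ratios between these changes to store matrix entries.

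### 2.2 Overlaying Two Maps

It remains to connect such users in an arbitrary pattern. Ordinary transport in the plane assigns users by a single partition into cells, which limits who can interact. Under an average-latency loss, a user may mix its closest *near* datacenter with its closest *far* one.

We put the near datacenters on a vertical line and the far ones on a horizontal line. Their cells are horizontal and vertical strips, and every horizontal strip meets every vertical one. A matrix can then be drawn on this grid, with one user per nonzero entry and no crossing gadgets.

## 3. MODEL

### 3.1 System Model

We use the model of [13]. User $i$ has demand $D_i$ and sends $\alpha_{ij}$ to datacenter $j$ at latency $L_{ij}$. Datacenter $j$ has capacity $C_j$, of which $\beta_j$ goes to batch jobs. The interactive load, spare capacity and average latency are

$$W_j=\sum_i\alpha_{ij},\qquad \gamma_j=C_j-W_j-\beta_j,\qquad \ell_i=\frac1{D_i}\sum_j\alpha_{ij}L_{ij}.$$

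A unit of load at $j$ has *price* $p_j$. This is the product of the electricity price, the dynamic server power, and the cooling factor $\mathrm{pPUE}(T_j)$. In the data of [13], the last factor rises from 1.05 to 1.30 with the temperature $T_j$.

### 3.2 Problem Formulation

Up to terms that do not depend on the decisions, the problem is

$$\min\ F(\alpha,\beta)=\sum_iD_iU(\ell_i)+\sum_j\big[p_j(W_j+\beta_j)-r\log\beta_j\big]\tag{1}$$

subject to $\sum_j\alpha_{ij}=D_i$, $\alpha\ge0$, $\beta>0$ and $\gamma\ge0$. Here $r>0$.

An instance is *planar* if users and datacenters are points of $\mathbb R^2$ and $L_{ij}$ is their distance. A solution is *$\varepsilon$-optimal* if it is feasible and its cost is within $\varepsilon$ of the minimum.

The *quadratic model* has $U(\ell)=\ell^2$ and $r=1$. Other positive coefficients amount to a change in the units of length and workload.

### 3.3 Transforming a Linear Program to Balanced Form

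For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, let

$$P=\{x\in[0,1]^n: Ax\le b\}.$$

Every polytope has this form after translation and scaling. An *$\varepsilon$-solution* of $\min_{P}g^Tx$ is a point $x\in[0,1]^n$ with $Ax\le b+\varepsilon\mathbf 1$ whose objective is at most the minimum plus $\varepsilon$.

Let $K$ be the number of nonzeros of $A$, and $\|A\|_1$ the sum of their absolute values. Call $A$ *balanced* if it has no zero row or column and every column sums to zero.

To balance a system, first add the row $x_l\le1$ for each unused variable. Then append the negative sum of all rows, with right-hand side $\|A\|_1$, and delete zero rows. A nonempty $P$ is unchanged. If every variable was used, $K$ at most doubles.

From now on $A$ is balanced. Put $N=K+n$. Each column has at least two nonzeros, so $N\ge3n$ and $m\le N$.

## 4. THEORY

### 4.1 Construction

Fix $0<c\le1/100$, and set

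$$\delta=\frac cN,\qquad \omega=\frac{\delta^2}{100},\qquad \eta=\frac{\omega}{1+\|A\|_1}.$$

**Datacenters.** Row $j$ gets a *far* datacenter, also called $j$, at $(-j\delta,-2)$. There are $N$ *near* datacenters $a_k=(-1,k\delta)$, $1\le k\le N$.

A column with $K_l$ nonzeros gets its own block of $K_l+1$ consecutive near datacenters. The first and last are its *terminals*. Give the first terminal weight $w=1$. Moving along the block, add $\eta A_{jl}$ to the weight for each nonzero of the column in turn. The last terminal again has weight 1, and every weight is within $\omega$ of 1.

**Users.** Each nonzero $A_{jl}$ corresponds to a step from some $a_k$ to $a_{k+1}$. Create a user with *tail* $u=a_k$, *head* $v=a_{k+1}$ and far datacenter $f=j$, so that

$$w_v-w_u=\eta A_{jl}.$$

Place it at $(-j\delta,y)$, where the height $y\in[(k+\frac14)\delta,(k+\frac34)\delta]$ is chosen below. The letters $u,v,f$ always refer to the user under discussion.

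The users of a column form a *path*. A datacenter that is the head of one user and the tail of the next user on the path is a *junction*.

**A closed variant.** Only in Sec. 5.4, we add a near datacenter of weight 1 at $(1,0)$, called the *hub*. For each terminal $(-1,y)$ we add a user at $(y^2/4,y)$ with $f=1$. These users extend each path at both ends, from the hub to the first terminal and from the last terminal to the hub. The terminals then become junctions.

**LEMMA 1.** *The heights can be chosen so that, in either variant, every user $i$ satisfies the following.*

*(a) Its distances to near datacenters lie in $[1-c,1+2c]$, and those to far ones in $[2,2+2c]$.*

*(b) There is $\kappa_i\in[1-3c,1+4c]$ with*
$$w_u(L_{if}-L_{iu})=w_v(L_{if}-L_{iv})=\kappa_i.$$

*(c) Every near $j\notin\{u,v\}$ has $L_{ij}\ge L_{iu}+\delta^2/5$. Every far $j\ne f$ has $L_{ij}\ge L_{if}+\delta^2/5$.*

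PROOF. All users lie in $[-c,c]\times[0,c]$, which gives (a).

For a user that represents a nonzero, consider

$$\phi(y)=w_u(L_{if}-L_{iu})-w_v(L_{if}-L_{iv}).$$

By (a), $\phi$ differs from $L_{iv}-L_{iu}$ by at most $3\omega$. At the two ends of the allowed interval, $L_{iv}^2-L_{iu}^2$ equals $\delta^2/2$ and $-\delta^2/2$. So $L_{iv}-L_{iu}$ is at least $\delta^2/5$ at one end and at most $-\delta^2/5$ at the other. Hence $\phi$ has a zero, which we take as the height.

An added user is at distance $1+y^2/4$ from both its terminal and the hub, and both have weight 1. This gives the equality in (b) for added users. The range of $\kappa_i$ follows from (a).

For (c), it suffices to show a gap of $\delta^2$ between squared distances, since all distances are below $5/2$. For far datacenters this follows from the horizontal offsets.

A user representing a nonzero has vertical offset at most $3\delta/4$ from $u$, and at least $5\delta/4$ from every $a_k\notin\{u,v\}$. Its gap to the hub is at least $(1+j\delta)^2-(1-j\delta)^2-\delta^2\ge\delta^2$. An added user has vertical offset 0 from its terminal and at least $\delta$ from every other $a_k$. □

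### 4.2 Assumptions and Parameters

**ASSUMPTION 1.** *$U$ is increasing, differentiable and convex on $[0,\infty)$, and is not affine.*

**ASSUMPTION 2.** *$P$ is nonempty.*

The derivative $U'$ is continuous, nondecreasing and nonconstant. We can therefore choose the unit of length so that $U'(1.4)<U'(1.6)$. For small enough $c$, there is an open interval of numbers $\Delta>0$ such that

$$U'(1.4)<\Delta/\kappa<U'(1.6)\quad\text{for all }\kappa\in[1-3c,1+4c].$$

Only countably many values are taken by $U'$ more than once. Choose $\Delta$ in the interval so that no slope $s_i=\Delta/\kappa_i$ is among them. Then $U(\ell)-s_i\ell$ has a unique minimizer $\ell_i^*\in(1.4,1.6)$.

**Demands.** Define $D_i$ by

$$D_i(L_{if}-\ell_i^*)=\kappa_i.\tag{2}$$

Lemma 1 gives $1.56\le D_i\le2.6$.

**Prices.** Let $p=4.2\Delta$. Terminals have price $p+\Delta$, and all other datacenters have price $p$. The ratio is $1.30:1.05$, so one electricity price and two temperatures suffice. For the analysis, put

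$$\pi_j=p\ \ (j\text{ far}),\qquad \pi_j=p+\Delta/w_j\ \ (j\text{ near}),\qquad \beta_j^*=r/\pi_j.$$

Thus $\pi_j-p_j$ equals $\Delta/w_j$ at junctions and is zero elsewhere.

**Capacities.** For a far datacenter $j$, let $B_j$ be the sum of $D_i-w_v$ over the users with $f=j$. Set

$$C_j=w_j+\beta_j^*\ \ (j\text{ near}),\qquad C_j=B_j+\eta b_j+\beta_j^*\ \ (j\text{ far}).\tag{3}$$

### 4.3 Optimal Solutions

For $x\in[0,1]^n$, define a routing $\alpha(x)$ in which each user $i$ of column $l$ sends

$$w_ux_l\ \text{ to }u,\qquad w_v(1-x_l)\ \text{ to }v,\qquad D_i-w_v+(w_v-w_u)x_l\ \text{ to }f.$$

These amounts are nonnegative and sum to $D_i$. By Lemma 1(b) and (2), the average latency is $\ell_i^*$.

Each junction $j$ receives $w_j$. The terminals of column $l$ receive $x_l$ and $1-x_l$. Far datacenter $j$ receives $B_j+\eta(Ax)_j$. Hence $(\alpha(x),\beta^*)$ is feasible exactly when $x\in P$.

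To compare it with other solutions, define

$$R_{ij}=\pi_j-p-s_i(L_{if}-L_{ij}),\qquad \psi(z)=z-1-\log z.$$

**LEMMA 2.** *In either variant, $R_{ij}=0$ for $j\in\{u,v,f\}$, and $R_{ij}\ge s_i\delta^2/6$ otherwise. On the feasible set of (1), $F$ equals a constant plus*

$$\begin{aligned}G={}&\sum_iD_i\big[U(\ell_i)-U(\ell_i^*)-s_i(\ell_i-\ell_i^*)\big]+\sum_{i,j}R_{ij}\alpha_{ij}\\&+\sum_j(\pi_j-p_j)\gamma_j+r\sum_j\psi(\beta_j/\beta_j^*),\end{aligned}\tag{4}$$

*and every term of (4) is nonnegative.*

PROOF. The three zeros follow from Lemma 1(b). For another far datacenter, Lemma 1(c) gives $R_{ij}\ge s_i\delta^2/5$. For another near one,

$$R_{ij}=R_{ij}-R_{iu}=s_i\Big[\kappa_i\Big(\frac1{w_j}-\frac1{w_u}\Big)+L_{ij}-L_{iu}\Big]\ge s_i\Big(\frac{\delta^2}5-3\omega\Big)\ge\frac{s_i\delta^2}6.$$

Next, substitute $p_j(W_j+\beta_j)=\pi_j(W_j+\beta_j)+(\pi_j-p_j)(\gamma_j-C_j)$ into (1), and use

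$$\sum_j\pi_jW_j=\sum_{i,j}R_{ij}\alpha_{ij}+\sum_iD_i\big[p+s_i(L_{if}-\ell_i)\big].\tag{5}$$

Apart from constants and the two middle sums of (4), the remaining terms are $D_i[U(\ell_i)-s_i\ell_i]$ and $\pi_j\beta_j-r\log\beta_j$. Subtracting their minima gives (4). □

For $x\in P$, we have $G=0$ at $(\alpha(x),\beta^*)$. By Assumption 2, the optimal solutions are therefore exactly the feasible points with $G=0$.

Consider such a point. It has $\beta=\beta^*$, every junction has load $w_j$, and each user sends only to $u,v,f$, with $\ell_i=\ell_i^*$. Write

$$z_i=\alpha_{iu}/w_u,\qquad z_i'=\alpha_{iv}/w_v.$$

Lemma 1(b) and (2) give $z_i+z_i'=1$. If $i^+$ follows $i$ on a path, the load at their junction gives $z_i'+z_{i^+}=1$. So $z_i$ takes a single value $x_l\in[0,1]$ along the path of column $l$. Hence $\alpha=\alpha(x)$, and feasibility gives $x\in P$.

Now suppose instead that $U$ is affine. In any instance, strict convexity makes the optimal $\beta$ unique. The optimal pairs $(\alpha,\gamma)$ then form a face of a transportation polytope. The directions of a two-dimensional face are spanned by two fundamental cycles, whose entries lie in $\{0,\pm1\}$. In these coordinates every edge has a normal in $\{0,\pm1\}^2$, so the face has at most eight edges.

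These arguments establish our first theorem.

**THEOREM 1.** *Let $A$ be balanced, let $r>0$, and let Assumptions 1 and 2 hold. There is a planar instance of (1), with $K$ users, $K+n+m$ datacenters and two prices, whose optimal set is mapped affinely and bijectively onto $P$ by reading the loads of $n$ datacenters. If $U$ is affine, no instance, planar or not, has a nonagon as its optimal set.*

## 5. A LOWER BOUND ON RUNNING TIME

We now use the quadratic model, with $c=1/100$ and $\Delta=3$. Then $p=12.6$, $s_i\ge2$ and $\ell_i^*=s_i/2$. The first sum in (4) becomes $\sum_iD_i(\ell_i-\ell_i^*)^2$. For $0<\varepsilon\le1$, set

$$\theta=\frac{\eta\varepsilon}{8N},\qquad \tau=\frac{\theta^2}{5N}.$$

Both are inverse polynomial in $N$, $1+\|A\|_1$ and $1/\varepsilon$. Also $\theta\le\delta^2/3$.

### 5.1 Stability

**LEMMA 3.** *In either variant, let $\alpha\ge0$ meet the demands. Suppose that each of the first two sums in (4) is at most $\theta^2$, and that $|W_j-w_j|\le\theta$ at every junction. Put $x_l=\min\{1,z_i\}$, where $i$ is the first user of column $l$. Then $|z_i-x_l|\le4\theta$ for that user, and*

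$$\sum_{j\text{ far}}\big|W_j-B_j-\eta(Ax)_j\big|\le7N\theta.$$

PROOF. Of the demands, we use only (2) and $1.5\le D_i\le2.7$.

Call traffic *stray* if it goes outside its user's triple $u,v,f$. Let $\sigma_i$ be the stray traffic of user $i$. Stray traffic has $R_{ij}\ge\delta^2/3$, so $\sum_i\sigma_i\le3\theta^2/\delta^2\le\theta$. Also $|\ell_i-\ell_i^*|\le\theta$.

By (2),

$$\sum_j\alpha_{ij}(L_{if}-L_{ij})=\kappa_i-D_i(\ell_i-\ell_i^*).$$

The left side differs from $\kappa_i(z_i+z_i')$ by at most $1.03\,\sigma_i$. Hence

$$|z_i+z_i'-1|\le\frac{(2.7+1.03)\theta}{0.97}\le4\theta.$$

Since $z_i'\ge0$, this proves the first claim.

At a junction, $|z_i'+z_{i^+}-1|\le2\theta/w_v\le3\theta$. Thus $|z_{i^+}-z_i|\le7\theta$. A path has at most $N+1$ users, so $|z_i-x_l|\le(7N+4)\theta$ throughout column $l$.

Finally,

$$\alpha_{if}=D_i-w_v+(w_v-w_u)z_i-w_v(z_i+z_i'-1)-\sigma_i.$$

There are at most $K+2n\le4N/3$ users. Summing over them, and counting stray traffic that arrives at far datacenters, bounds the total error by

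$$\eta\|A\|_1(7N+4)\theta+\tfrac{4N}3(1+\omega)\,4\theta+2\theta\le(5.4N+3)\theta\le7N\theta.\qquad\square$$

### 5.2 Temperatures as the Objective

Let $t\in[0,1]^m$, and warm each far datacenter $j$ until its price is $p+\tau t_j$. This adds $\tau\sum_jt_j(W_j+\beta_j)$ to the cost. We keep $G$ as defined at the original prices.

Let $x^*$ minimize $t^TAx$ over $P$. Comparing a $\tau\theta$-optimal solution with $(\alpha(x^*),\beta^*)$ gives

$$G+\tau\sum_{j\text{ far}}t_j(W_j+\beta_j)\le\tau\sum_{j\text{ far}}t_j\big(B_j+\eta(Ax^*)_j+\beta_j^*\big)+\tau\theta.\tag{6}$$

The total demand is at most $2.7N$, and $\beta_j^*\le1/12$. So the right side is at most $5N\tau$, and $G\le\theta^2$.

Since $\psi(z)\ge(\sqrt z-1)^2$, we get $|\beta_j-\beta_j^*|\le3\theta\beta_j^*\le\theta/4$. At a junction, $\pi_j-p_j\ge2$, so $\gamma_j\le\theta^2/2$. Then (3) gives $|W_j-w_j|\le\theta$. Lemma 3 therefore applies and supplies a point $x$.

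At a far datacenter, feasibility gives $W_j\le B_j+\eta b_j+\theta/4$. Hence

$$\eta(Ax)_j\le\eta b_j+\theta/4+7N\theta\le\eta(b_j+\varepsilon).$$

Dropping $G\ge0$ from (6) gives

$$\eta\,t^TAx\le\eta\,t^TAx^*+7N\theta+m\theta/4+\theta\le\eta(t^TAx^*+\varepsilon).$$

The load of a first terminal is $z_i$ plus stray traffic, so it is within $5\theta\le\varepsilon$ of $x_l$. We have proved the following.

**THEOREM 2.** *In the quadratic model, let $A$ be balanced and $P$ nonempty. For any $t\in[0,1]^m$, give far datacenter $j$ the price $12.6+\tau t_j$. Then every $\tau\theta$-optimal solution yields an $\varepsilon$-solution $x$ of $\min_Pt^TAx$. Each $x_l$ is within $\varepsilon$ of the load of the first terminal of column $l$.*

### 5.3 The Reduction

Take a feasible program $\min_Pg^Tx$ with integer data of magnitude at most $M$. Append the redundant row $g^Tx\le\|g\|_1$, balance the system, and let $t$ indicate that row. (If $g=0$, take $t=0$.) We may assume that $\varepsilon$ is a power of two.

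The heights and demands can be irrational, so we round them to dyadic numbers with error at most $\xi$. A height is found by bisection on $\phi$ in $O(\log(1/\xi))$ steps. Each step needs the sign of a rational combination of three square roots, which can be decided exactly by squaring. The demand is an explicit $O(1)$-Lipschitz function of the height. We define the capacities by (3) from the rounded demands $\tilde D_i$.

To analyze the rounded instance, keep the exact $L_{ij}$ and $\kappa_i$, and put $\tilde\ell_i^*=L_{if}-\kappa_i/\tilde D_i$. Then (2) holds for the rounded demands. Let $\tilde G$ be (4) with first sum $\sum_i\tilde D_i(\ell_i-\tilde\ell_i^*)^2$. It vanishes at $(\alpha(x),\beta^*)$ for $x\in P$, and Lemma 3 applies to it unchanged.

Rounding changes each latency by at most $\xi$, and $2\tilde\ell_i^*-s_i=O(\xi)$. The calculation in Lemma 2 now shows that the rounded cost at $t=0$ equals

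$$\text{a constant}+\tilde G+O(N\xi),$$

uniformly on the feasible set.

Take $\xi$ to be a small enough constant multiple of $\tau\theta/N$. Every $\tau\theta/2$-optimal solution of the rounded, warmed instance then satisfies (6) with $\tilde G$ in place of $G$. The rest of Sec. 5.2 applies as written. All numbers have $O(\log(KM/\varepsilon))$ bits, which yields the lower bound.

**THEOREM 3.** *Let $a\ge1$. Suppose an algorithm finds an $\varepsilon$-optimal solution of every feasible planar instance of the quadratic model, with $S$ points and $\lambda$-bit rational data, in time $S^a\,\mathrm{poly}(\lambda,\log(S/\varepsilon))$. Then every feasible linear program over $[0,1]^n$, with $K\ge n$ nonzeros and integer data of magnitude at most $M$, has an $\varepsilon$-solution computable in time $K^a\,\mathrm{polylog}(KM/\varepsilon)$.*

Here a routing is output as a list of its nonzero entries. On our instances, one iteration of the algorithm in [13] updates $\Theta(K^2)$ variables. Solving them to high accuracy in polynomially less time than that one iteration would give a subquadratic algorithm for sparse linear programming.

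### 5.4 Weak Optimal Transport

The hardness persists without prices or batch jobs, and when only the optimal value is requested. For probability measures $\mu,\nu$ on $\mathbb R^2$, Marton's cost is

$$\tilde{\mathcal T}_2(\nu\,|\,\mu)=\min_{X\sim\mu,\ Y\sim\nu}\ \mathbb E\Big[\big(\mathbb E[\,\|X-Y\|\mid X\,]\big)^2\Big].$$

For finitely supported measures, this is the minimum of $\sum_iD_i\ell_i^2$ with all loads prescribed.

Take an integer system $Ax=b$. After appending the negative sum of its equations and disposing of zero rows and columns, we may assume that $A$ is balanced and $\sum_jb_j=0$. We may also assume $|b_j|\le\|A\|_1$, since otherwise the cube contains no solution.

Use the closed variant, with demands given by (2). Prescribe the load $w_j$ at each junction, $n$ at the hub, and $B_j+\eta b_j$ at far datacenter $j$. These loads are positive. Each junction is the head of one user and the hub is the head of $n$ users, so the loads sum to the total demand.

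The left side of (5) is now fixed. Hence $\sum_iD_i\ell_i^2$ equals the first two sums of (4) plus the explicit constant

$$H=\sum_iD_i\big(p+s_iL_{if}-(\ell_i^*)^2\big)-\sum_j\pi_jW_j.$$

If $Ax=b$ for some $x\in[0,1]^n$, then $\alpha(x)$ has cost $H$, which is the minimum. If the minimum is at most $H+\theta^2$, Lemma 3 gives $x\in[0,1]^n$ with $\|Ax-b\|_1\le7N\theta/\eta\le\varepsilon$.

Rounding as in Sec. 5.3 changes these two thresholds by $O(N\xi)$, which is negligible compared with $\theta^2$. Dividing all masses by the total demand, which is $O(N)$, gives probability measures.

**COROLLARY 1.** *Let $Ax=b$ have $K$ nonzeros and integer data of magnitude at most $M$. Consider distinguishing the case that it has a solution in $[0,1]^n$ from the case that $\|Ax-b\|_1>\varepsilon$ throughout $[0,1]^n$. This task reduces in time $K\,\mathrm{polylog}(KM/\varepsilon)$ to estimating $\tilde{\mathcal T}_2$, within $1/\mathrm{poly}(KM/\varepsilon)$, for two measures on $O(K)$ points of the plane.*

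## 6. SENSITIVITY TO TEMPERATURE

### 6.1 Loss Charged per Request

As a benchmark, replace the first sum in (1) by $\sum_{i,j}\alpha_{ij}U(L_{ij})$. The problem becomes a convex-cost flow from users through datacenters to a sink. The following is an instance of the substitution theory of Granot and Veinott [6].

**LEMMA 4.** *Under per-request loss, suppose $p_1$ rises. For every old optimum there is a new optimum in which no other datacenter has less interactive load.*

PROOF. Minimize out $\beta_j$. The remaining cost at $j$ is convex in $W_j$. Its derivative in $p_j$ is $\min\{W_j+r/p_j,C_j\}$, which is nondecreasing in $W_j$.

Let $\alpha$ and $\alpha'$ minimize the old and new costs $F$ and $F'$. Decompose $\alpha'-\alpha$ into simple cycles that agree with it in sign. Let $e_1$ be the sum of the cycles that lower $W_1$, and $e_2$ the sum of the rest. Both $\alpha+e_1$ and $\alpha+e_2$ are feasible, and

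$$F'(\alpha')-F'(\alpha+e_1)\ge F'(\alpha+e_2)-F'(\alpha)\ge F(\alpha+e_2)-F(\alpha)\ge0.$$

The first inequality is convexity on each arc. The second holds because $e_2$ does not lower $W_1$. So $\alpha+e_1$ is a new optimum. Each cycle in $e_1$ visits the sink once, and therefore lowers no other load. □

### 6.2 Loss Charged on Average Latency

Parametric linear programs can have exponentially many breakpoints [10], and Theorem 2 transfers such behavior to datacenter loads. We use the tent-map description of the parabola from [14], in the linear relaxation studied in [1].

Let $\Lambda(x)=\min\{2x,2-2x\}$ and $\chi(x)=x(1-x)$. For $t\in[0,1]$, consider

$$\min\ tx_0-\sum_{l=1}^d4^{-l}x_l\quad\text{s.t.}\quad x\in[0,1]^{d+1},\quad x_l\le\Lambda(x_{l-1})\ \ (1\le l\le d).\tag{7}$$

The function $x+\chi(x)$ is strictly increasing on $[0,1]$, and $\Lambda(x)+\chi(\Lambda(x))=4\chi(x)$. So feasible points satisfy $x_l+\chi(x_l)\le4\chi(x_{l-1})$, with equality exactly when $x_l=\Lambda(x_{l-1})$. Multiplying by $4^{-l}$ and summing shows that the objective is at least

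$$x_0^2-(1-t)x_0+4^{-d}\chi(x_d)\ \ge\ -(1-t)^2/4.$$

Take $t=1-k2^{1-d}$ for an integer $0\le k\le2^{d-1}$. Equality forces $x_0=k2^{-d}$ and $x_l=\Lambda(x_{l-1})$ for all $l$. Each application of $\Lambda$ halves the denominator and preserves the parity of the numerator, so this point has $x_d=k\bmod2$. It attains the bound and is the unique optimum.

By compactness, there is $\varepsilon\le0.005$ such that, at these finitely many values of $t$, every $\varepsilon$-solution has $x_d$ within $0.005$ of $k\bmod2$.

Append the redundant rows $x_0\le1$ and $-\sum_{l\ge1}4^{-l}x_l\le0$, and balance the system. It has $O(d)$ nonzeros. Apply Theorem 2 with weights $t$ and $1$ on the two appended rows and $0$ on the others. Only one price depends on $t$. The first terminal of the column of $x_d$ has capacity $1+1/15.6<1.07$, and its load is within $\varepsilon$ of $x_d$. This proves our last theorem.

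**THEOREM 4.** *For every $d\ge1$, the quadratic model has a planar instance with $O(d)$ users and datacenters that behaves as follows. One datacenter passes through $2^{d-1}+1$ increasing prices while all other data stay fixed. In every corresponding sequence of optimal solutions, the interactive load of another datacenter, whose capacity is below $1.07$, is alternately at most $0.01$ and at least $0.99$.*

The prices lie in an interval of length $\tau$, which shrinks as $d$ grows. The theorem concerns optimal loads, and does not say that following the oscillation saves much money.

## 7. CONCLUSION

Charging a non-affine convex loss on average latency lets the workload management problem of [13] represent every polytope, with linear overhead and with latencies given by planar distance. For the quadratic loss, high-accuracy solution is at least as hard as bounded sparse linear programming, and optimal loads can oscillate exponentially often in a single temperature.

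The running time bound is relative to linear programming. It needs many datacenters and inverse polynomial accuracy, so it is consistent with the fast convergence that [13] observes for 13 datacenters. We leave open whether the same hardness holds when all users and datacenters lie on one line.
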